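# FRACTIONAL DEGREES OF FREEDOM AND TREEWIDTH IN SPATIAL WISHART MODELS FOR DIFFUSION TENSOR IMAGING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatially dependent $q\times q$ positive definite responses, such as diffusion tensors, are often modeled by the spatial Wishart process, whose noise level is set by its degrees of freedom $m$. At one voxel, $m$ may be any real number above $q-1$. We ask which values remain possible for an image, for $q\ge2$.

When the underlying Gaussian field is Markov on a finite planar graph, with arbitrary nonzero weights, we prove that the threshold for non-integer $m$ has the exact order of $q$ times the treewidth. On graphs of bounded degree, the threshold stays bounded if and only if the treewidth does. For nearest-neighbor models on $N$ voxels, it has order $\sqrt N$ on a square slice and at least that order on a cube. These lower bounds persist, up to logarithms, for nonnegative, exponentially decaying correlations that are bounded below at neighboring voxels. None of these results assumes stationarity or isotropy.

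Only integers are possible for stationary lattice correlations that decay faster than the inverse fourth power of distance and are not supported on a line. The same holds for Matérn correlations on any open set of dimension at least two. Finally, complete monotonicity of an inverse power of a spanning-tree polynomial, with exponent outside $\frac12\mathbb Z$, forces bounded treewidth. This answers a question of Scott and Sokal.

*Keywords and phrases:* Diffusion tensor imaging, Spatial Wishart process, Gindikin set, Markov random field, Treewidth.

## 1 Introduction

Diffusion tensor imaging (DTI) records a $3\times3$ symmetric positive definite (SPD) matrix at each voxel of the brain, and nearby matrices are dependent. A standard model for this dependence is the spatial Wishart process (SWP; Gelfand et al., 2004; Lan et al., 2022). It sums the outer products of $m$ independent vector-valued Gaussian fields with spatial covariance $K$. Once the mean is fixed, $m$ alone determines the noise variance, which is proportional to $1/m$.

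Our starting point is the work of Yan, Zhang, Lan, Bandyopadhyay and Wu, hereafter Yan et al., on screening and smoothing for DTI. They regard Wishart assumptions as restrictive, turn to Fréchet regression instead, and test their method on an SWP with exponential correlation on a $20\times20$ grid. This invites the question of how restrictive the parametric model is. At one voxel, the noise level is a continuous parameter. We ask whether it can still be continuous for a whole image.

The existing literature covers several related cases. Gindikin (1975) settled the case of one matrix, and Bru (1991) constructed matrix-valued processes in time with real $m$. For scalar responses, Griffiths (1984) and Bapat (1989) characterized the covariances that allow every $m>0$. These include all proper conditional autoregressions with nonnegative weights, on any graph. Royen (2016) showed that $m>\lfloor (N-1)/2\rfloor$ always suffices for $N$ scalar responses. Brändén (2012) and Scott and Sokal (2014) derived non-existence from Gindikin's theorem when the observed quadratic forms span all symmetric matrices. That criterion does not apply directly to an image, which reveals only $6N$ linear statistics of a $3N\times3N$ matrix. More recently, Salazar (2026) gave a sufficient condition in terms of treewidth for spanning-tree polynomials, and Wei (2026) studied admissible exponents of general hyperbolic polynomials.

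We show that tensors behave differently from scalars. Two tracts can pass through the same voxel in different coordinates, and the off-diagonal entry of the tensor then records their inner product. A system of $r$ tracts crossing $r$ others therefore conceals a full $r\times r$ Wishart matrix, to which Gindikin's theorem applies. We make this argument stable under weak dependence between the tracts. It gives lower bounds for each individual model, and for planar Markov fields it matches the classical construction up to an absolute constant.

Section 2 gives the criterion and the main theorems. Section 3 specializes them to voxel geometries, and Section 4 discusses what remains open. All proofs are in the Supplementary Material.

## 2 Method

### 2.1 Background

Fix $q\ge2$; DTI has $q=3$. Let $K$ be a covariance function on a set $V$ of sites, with $K(v,v)>0$. For any matrix $M$, let $M_F$ denote its principal submatrix on $F$.

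**Definition 1.** A number $m>0$ is *admissible* for $K$ if, for every finite $F\subseteq V$, there are random positive semidefinite (PSD) $q\times q$ matrices $(U_v)_{v\in F}$ such that
$$
\mathrm E\exp\Big\{-\tfrac12\sum_{v\in F}\operatorname{tr}(T_vU_v)\Big\}=\det\{I+(K_F\otimes I_q)T\}^{-m/2}\tag{2.1}
$$
for all block-diagonal $T=\operatorname{diag}(T_v)$ with PSD blocks.

Every positive integer is admissible. Indeed, one may take $U_v=\sum_{j\le m}Z_j(v)Z_j(v)^T$, where the coordinates of the $Z_j$ are independent centered Gaussian fields with covariance $K$. This is the SWP, up to division by $m$.

The extension to other $m$ has an intrinsic meaning. A fraction $a/b$ is admissible exactly when the SWP with $a$ degrees of freedom is a sum of $b$ independent, identically distributed PSD-valued fields.

We study two thresholds:
$$
m_*=\inf\{m\notin\mathbb Z: m\text{ is admissible}\},\qquad m^*=\inf\{m_0:\text{every }m>m_0\text{ is admissible}\}.
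$$
Here $\inf\emptyset=\infty$, and $m_*\le m^*$.

**Proposition 1** (Gindikin, 1975). *The function $\det(I_n+S)^{-m/2}$, $m>0$, is the Laplace transform of a random $n\times n$ PSD matrix if and only if $m$ is an integer or $m>n-1$.*

In particular, $m_*\ge q-1$, and $m_*=m^*=q-1$ at a single site.

The *treewidth* $\operatorname{tw}(G)$ of a finite graph is the least $w$ such that $G$ is a subgraph of a chordal graph whose cliques have at most $w+1$ vertices. For an infinite graph we take the supremum over finite subgraphs.

### 2.2 Proposed Criterion

Let $V$ be finite, and let $J$ be either $K$ or, when $K$ is invertible, $-K^{-1}$. For $A\subseteq V$ and nonzero weights $(\varphi_u)_{u\in A}$, set
$$
\mathcal E_A(f)=\sum_{\{u,v\}\subseteq A}J_{uv}\varphi_u\varphi_v(f_u-f_v)^2 .
$$

**Definition 2.** A weighted set $A$ is a *tract of resistance* $R>0$ if $(f_u-f_v)^2\le R\,\mathcal E_A(f)$ for all $f$ and all $u,v\in A$.

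A *crossing of order $r$* consists of disjoint tracts $A_1,\dots,A_r$ with weights $\varphi$, and disjoint tracts $B_1,\dots,B_r$ with weights $\psi$, such that every $A_i$ meets every $B_j$. Its *leakage* is
$$
\delta=\sum_{i\ne j}\Big(\sum_{u\in A_i,v\in A_j}|J_{uv}\varphi_u\varphi_v|+\sum_{u\in B_i,v\in B_j}|J_{uv}\psi_u\psi_v|\Big).
$$

Tracts exist whatever the signs of the entries of $J$.

**Lemma 1.** *Every set that is connected in the graph $\{uv:J_{uv}\ne0\}$ is a tract, for suitable weights and a finite resistance.*

**Theorem 1.** *Let $k$ be an integer with $1\le k\le q/2$. Suppose there is a crossing of order $r$ whose tracts have resistance $R$ and whose leakage satisfies $kR\delta\le1/64$. Then $m_*\ge kr-1$.*

Both statements are proved in Supplement B.

### 2.3 Theoretical Properties

*2.3.1 Markov dependence.* Let $G$ be the conditional independence graph, in which distinct sites $u,v$ are adjacent exactly when $(K^{-1})_{uv}\ne0$. The following is our main result.

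**Theorem 2.** *Let $V$ be finite, let $K$ be positive definite, and put $w=\operatorname{tw}(G)$.*

*(a) For every $G$, $\;m^*\le q(w+1)-1$.*

*(b) If $G$ is planar, then $m_*\ge\lfloor q/2\rfloor(w/18-2)-1$. Hence, for an absolute constant $c>0$,*
$$
c\,q(w+1)\le m_*\le m^*\le q(w+1).
$$

*(c) If $G$ has maximum degree at most $d$, then $m_*\ge c\,w^{1/10}-C_d$, where $c>0$ is absolute and $C_d$ depends only on $d$.*

Part (a) is the hyper Wishart construction (Dawid and Lauritzen, 1993; Letac and Massam, 2007). The contribution is the converse in (b) and (c). It holds for every choice of nonzero weights, however weak the dependence.

**Corollary 1.** *Let $V$ be countable, and let $K$ be a bounded positive operator on $\ell^2(V)$ with bounded inverse. Suppose $G$ has bounded degree. Then some non-integer $m$ is admissible if and only if $\operatorname{tw}(G)<\infty$.*

*2.3.2 General correlation functions.* The exponential correlation used by Yan et al. is not Markov in the plane. It is covered by the next result, which does not assume stationarity.

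**Assumption 1.** $K$ is a nonnegative correlation function on $\{0,\dots,L-1\}^D$, where $D\in\{2,3\}$ and $L\ge2$, and $K(u,v)\ge\kappa>0$ whenever $\|u-v\|=1$.

**Theorem 3.** *Suppose Assumption 1 holds.*

*(a) If $K(u,v)\le C\|u-v\|^{-\gamma}$ with $\gamma>3$, then $m_*\ge cL^{1-3/\gamma}-1$.*

*(b) If $K(u,v)\le Ce^{-\|u-v\|/\phi}$, then $m_*\ge c(L/\log L)^{D/2}-1$.*

*Here $c>0$ depends only on $\kappa$, $C$, and $\gamma$ or $\phi$.*

With infinitely many sites, the non-integer values can disappear altogether. This happens under both domain growth and infill.

**Theorem 4.** *Only integers are admissible in each of the following cases, where $D\ge2$.*

*(a) $K$ is stationary on $\mathbb Z^D$, $K(x)=o(\|x\|^{-4})$, and $K$ is nonzero at two linearly independent vectors.*

*(b) $K$ is a Matérn correlation, of any range and any smoothness $\nu>0$, on a nonempty open subset of $\mathbb R^D$.*

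*(c) $K$ is a correlation function on a neighborhood of $x_0\in\mathbb R^D$, and there are a $D\times2$ matrix $M$, an exponent $\nu\in(0,1)$ and positive numbers $c_\varepsilon\to0$ such that, as $\varepsilon\downarrow0$,*
$$
\{1-K(x_0+\varepsilon Mx,\;x_0+\varepsilon My)\}/c_\varepsilon\to\|x-y\|^{2\nu},\qquad x,y\in\mathbb Z^2 .
$$

*2.3.3 Intrinsic autoregressions.* Let $\mathcal T_G$ be the spanning-tree polynomial of a finite connected graph. Take $m$ replicates of a scalar intrinsic autoregression with edge weights $x$, and sum the squared increments on each edge. Up to scale, these sums have Laplace transform $\{\mathcal T_G(x+t)/\mathcal T_G(x)\}^{-m/2}$.

This model exists for $m=2\beta$ exactly when $\mathcal T_G^{-\beta}$ is completely monotone on the positive orthant. Scott and Sokal (2014, Problem 1.13′) asked for the class $\mathcal G_\beta$ of such graphs. In particular, they asked whether $\mathcal G_\beta$ consists of all graphs without a $K_5$ minor when $1<\beta<3/2$. Bounded treewidth is sufficient for all large $\beta$ (Salazar, 2026). We prove the converse.

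**Theorem 5.** *Let $\beta>0$ with $2\beta\notin\mathbb Z$, and let $G\in\mathcal G_\beta$. Then $\operatorname{tw}(G)\le C(\beta+1)^{10}$, and $\operatorname{tw}(G)\le C(\beta+1)$ if $G$ is planar, with $C$ absolute. For $1<\beta<3/2$, a planar graph on $15$ vertices lies outside $\mathcal G_\beta$, so the $K_5$ question has a negative answer.*

## 3 Application: Voxel Geometries

**Corollary 2.** *Let $K$ be positive definite, with conditional independence graph as listed below. Grids carry their nearest-neighbor edges, and $\ell\ge a\ge6$. Then the following bounds hold for all nonzero weights.*

| Graph | Lower bound on $m_*$ | Upper bound on $m^*$ |
|---|---|---|
| Tree | $q-1$ | $2q-1$ |
| $L\times L$ slice | $\lfloor q/2\rfloor\lceil L/2\rceil-1$ | $q(L+1)-1$ |
| $a\times a\times\ell$ box | $\lfloor q/2\rfloor\min(a^2,a\sqrt\ell)/16-1$ | $q(a^2+1)-1$ |

For fixed $q$, the threshold is therefore bounded on a branching tract of any length. It has order $\sqrt N$ on a square slice of $N$ voxels. On a bundle with $\ell\ge a^2$, it has the order of the cross-sectional area. On a cube, it lies between the orders $N^{1/2}$ and $N^{2/3}$.

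For example, take diffusion tensors on a $20\times20$ slice with any proper nearest-neighbor conditional autoregression. No non-integer $m<9$ is possible, while every $m>62$ is. The process with $13$ degrees of freedom splits into two independent, identically distributed halves on every tree, but not on this slice. A scalar response on the same slice, with positive weights, allows every $m>0$.

## 4 Conclusion

For tensor responses, spatial dependence restricts the noise level of the Wishart model. Under planar Markov dependence, treewidth determines this restriction up to a constant factor. A likelihood or prior that uses a non-integer $m<m_*$ does not describe any process satisfying (2.1). This gives a precise sense to the restrictiveness that motivated Yan et al. Their simulations use $m=3$ and are unaffected.

Our results concern the joint law (2.1), and do not exclude other fields with Wishart marginals. We have not determined the exponent for cubes, and we have no matching upper bound for Theorem 3. Whether every continuous, strictly positive definite covariance on a planar domain excludes all non-integers also remains open.

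## SUPPLEMENTARY MATERIAL

### Supplement A: Reduction to a single Wishart matrix

Fix $m$, and let $\mathcal L$ be a linear space of symmetric matrices containing $I$. Call a PSD matrix $C$ *feasible* if some random linear functional $\xi$ on $\mathcal L$ satisfies
$$
\mathrm Ee^{-\xi(T)}=\det(I+CT)^{-m/2}\tag{A.1}
$$
for all $T\in\mathcal L$ near $0$. We use Landau's theorem: a moment generating function cannot be continued analytically through a finite endpoint of its interval of convergence (Widder, 1941).

**Lemma 2.** *Let $C$ be feasible.*

*(a) If $T\in\mathcal L$ and $I+C^{1/2}TC^{1/2}\succ0$, then (A.1) holds at $T$, and $(I+CT)^{-1}C$ is feasible. For invertible $C$, this matrix is $(C^{-1}+T)^{-1}$.*

*(b) If $B$ is symmetric and $B\mathcal LB\subseteq\mathcal L$, then $BCB$ is feasible. In particular, positive multiples of $C$ are feasible.*

*(c) Limits of feasible matrices are feasible.*

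*Proof.* (a) The function $t\mapsto\det(I+tCT)^{-m/2}$ is analytic near $[0,1]$, so Landau's theorem extends (A.1) to $t=1$. Reweight the law of $\xi$ in proportion to $e^{-\xi(T)}$, and use
$$
\det\{I+C(T+T')\}=\det(I+CT)\det\{I+(I+CT)^{-1}CT'\}.
$$

(b) Use the functional $T\mapsto\xi(BTB)$.

(c) By (a), the identities (A.1) along a convergent sequence hold on a common ball. Apply the continuity theorem for moment generating functions. ∎

For finite $W\subseteq V\times\{1,\dots,q\}$, let $\mathcal L_W$ be the space of symmetric matrices on $W$ whose entries vanish between different sites. Except in Supplement E, feasibility refers to these spaces.

Principal submatrices of feasible matrices are feasible. Moreover,
$$
Q^{-1}\text{ feasible}\ \Longrightarrow\ (Q_{W'})^{-1}\text{ feasible for every }W'\subseteq W.\tag{A.2}
$$
To see this, add $t$ to the diagonal of $Q$ outside $W'$, let $t\to\infty$, and restrict the limiting inverse to $W'$.

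Next, $m$ is admissible exactly when every $K_F\otimes I_q$ is feasible. Given (2.1), put $\xi(T)=\frac12\sum_v\operatorname{tr}(T_vU_v)$. By Landau's theorem, $\xi(I)$ has an exponential moment. Since $|\xi(T)|\le\|T\|\xi(I)$, both sides of (A.1) are analytic on a ball about $0$. They agree on an open subset of it, hence throughout.

Conversely, a functional satisfying (A.1) defines symmetric matrices $U_v$. Each $z^TU_vz$ with $z\neq0$ has a gamma law. Taking rational $z$ shows that $U_v$ is almost surely PSD, and Lemma 2(a) gives (2.1).

We say that $\mathcal L$ *controls* a subspace $E$ if every quadratic form on $E$ is the restriction of a member of $\mathcal L$.

**Lemma 3.** *Let $C$ be feasible. Let $P$ be PSD with an $n$-dimensional kernel that is controlled by $\mathcal L$. Suppose that either*

*(i) $C$ is invertible and $P-C^{-1}\in\mathcal L$, or*

*(ii) $C=(K\otimes I_q)_W$, $\mathcal L=\mathcal L_W$ and $P+C\in\mathcal L$.*

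*Then $m$ is an integer or $m>n-1$.*

*Proof.* We first show that the orthogonal projection $\Pi=\lim_{\varepsilon\downarrow0}\varepsilon(P+\varepsilon I)^{-1}$ onto the kernel is feasible. In case (i), this follows directly from Lemma 2.

In case (ii), $M=P+C$ is block diagonal and its blocks dominate $K(v,v)I$. Thus $M\succ0$. Put $M_\varepsilon=M+\varepsilon I\succ C$. Apply Lemma 2(a) with $T=-M_\varepsilon^{-1}$, and then Lemma 2(b) with $B=M_\varepsilon^{-1}$. The resulting feasible matrix is
$$
M_\varepsilon^{-1}(I-CM_\varepsilon^{-1})^{-1}CM_\varepsilon^{-1}=(P+\varepsilon I)^{-1}-M_\varepsilon^{-1}.
$$
Multiplying by $\varepsilon$ and letting $\varepsilon\downarrow0$ again gives $\Pi$.

Write $\Pi=OO^T$ with $O^TO=I_n$. The map $T\mapsto O^TTO$ sends $\mathcal L$ onto all symmetric $n\times n$ matrices, so it has a linear right inverse $S\mapsto T_S$. Let $\xi$ be the functional for $\Pi$, and define a random symmetric matrix $X$ by $\operatorname{tr}(SX)=\xi(T_S)$. Its Laplace transform is $\det(I_n+S)^{-m/2}$. As above, $X$ is PSD, and Proposition 1 applies. ∎

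The final step is the argument of Brändén (2012) and Scott and Sokal (2014). The limit before it is a localization in the sense of Atiyah, Bott and Gårding (1970). Control is a version of the strong Arnold condition used by Colin de Verdière (1998).

### Supplement B: Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* It suffices to make $\mathcal E_A$ positive definite modulo constants. This is an open condition on the weights, and it holds for a single site.

Suppose it holds for $A$, and let $v\notin A$ have a neighbor in $A$. Perturb the weights so that $s=\sum_{u\in A}J_{uv}\varphi_u\ne0$, and put $\varphi_v=\varepsilon s$. After normalizing $f_v=0$, the new form is
$$
\mathcal E_A(f)+\varepsilon s\sum_{u\in A}J_{uv}\varphi_uf_u^2 .
$$
The kernel of the first term is spanned by $f\equiv1$, where the second term equals $\varepsilon s^2$. The sum is therefore positive definite for small $\varepsilon>0$. Induction completes the proof. ∎

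*Proof of Theorem 1.* Let $m$ be admissible. For a matrix $H$, write $|H|_1=\sum_{u,v}|H_{uv}|$.

*Step 1: separating the tracts.* Place a copy of every $A_i$ in each of the coordinates $1,\dots,k$. Place a copy of every $B_j$ in each of the coordinates $k+1,\dots,2k$. With $n=kr$, this gives mutually disjoint subsets $\mathcal A_1,\dots,\mathcal A_n,\mathcal B_1,\dots,\mathcal B_n$ of $V\times\{1,\dots,q\}$. Let $W$ be their union. For every $i,j\le n$, choose $a_{ij}\in\mathcal A_i$ and $b_{ij}\in\mathcal B_j$ lying over the same site.

Let $\Lambda$ be the diagonal matrix of the weights, and put $\tilde J=\Lambda(J\otimes I_q)_W\Lambda$. Define a PSD matrix $P_0$ by
$$
f^TP_0f=\sum_{i=1}^n\Big[\mathcal E_{\mathcal A_i}(f)+\mathcal E_{\mathcal B_i}(f)+R^{-1}\{f(a_{ii})-f(b_{ii})\}^2\Big].
$$
Let $\Delta$ equal $-\tilde J$ between different sets among these $2n$, and zero elsewhere. Comparing entries between different sites gives $P_0+\Delta+\tilde J\in\mathcal L_W$. With $\rho=2R$,
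$$
|\Delta|_1=k\delta\le1/(32\rho).
$$

Let $\Phi$ be the matrix whose $i$th column is the indicator of $\mathcal A_i\cup\mathcal B_i$, so that $P_0\Phi=0$. Let $\mathcal N$ be the space of vectors vanishing at every $a_{ii}$. The tract inequalities and the last term of $P_0$ give
$$
\|g\|_\infty^2\le\rho\,g^TP_0g,\qquad g\in\mathcal N.\tag{B.1}
$$

For a symmetric $n\times n$ matrix $\tau$, define $T(\tau)\in\mathcal L_W$ as follows. Put $\tau_{ii}$ in position $(a_{ii},a_{ii})$. For $i<j$, put $\tau_{ij}$ in positions $(a_{ij},b_{ij})$ and $(b_{ij},a_{ij})$. All other entries are zero. Then
$$
\Phi^TT(\tau)\Phi=\tau,\qquad|T(\tau)|_1=|\tau|_1 .
$$

*Step 2: cancelling the leakage.* For $|\tau|_1\le1/(16\rho)$, put $H=\Delta+T(\tau)$ and $P=P_0+H$. Then $|H|_1\le3/(32\rho)$, so (B.1) gives $g^TPg\ge\frac12g^TP_0g$ on $\mathcal N$.

Let $\Gamma$ be the inverse of the principal block of $P$ corresponding to $\mathcal N$, extended by zeros. Since $\Gamma_{uu}=\sup_{0\ne g\in\mathcal N}g_u^2/g^TPg\le2\rho$, all entries of $\Gamma$ are at most $2\rho$ in absolute value.

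Every vector is uniquely $f=\Phi z+g$ with $g\in\mathcal N$. Completing the square,
$$
f^TPf=z^TS(\tau)z+(g+\Gamma H\Phi z)^TP(g+\Gamma H\Phi z),\tag{B.2}
$$
where
$$
S(\tau)=\tau+\Phi^T\Delta\Phi-\Phi^TH\Gamma H\Phi .
$$
Moreover,
$$
|\tau-S(\tau)|_1\le|\Delta|_1+2\rho|H|_1^2\le\frac{50}{1024\rho}<\frac1{16\rho}.
$$
Brouwer's theorem, applied to the continuous map $\tau\mapsto\tau-S(\tau)$, gives a $\tau$ with $S(\tau)=0$. Fix it. By (B.2), $P$ is PSD, and its kernel is the $n$-dimensional range of $\Psi=\Phi-\Gamma H\Phi$.

*Step 3: control.* Each row of $\Phi$ has $\ell^1$ norm $1$. Each row of $\Gamma H\Phi$ has $\ell^1$ norm at most $2\rho|H|_1\le3/16$. Hence, for every symmetric $\sigma$,
$$
|\Psi^TT(\sigma)\Psi-\sigma|_1\le\{2\cdot\tfrac3{16}+(\tfrac3{16})^2\}|\sigma|_1\le\tfrac12|\sigma|_1 .
$$
The linear map $\sigma\mapsto\Psi^TT(\sigma)\Psi$ is therefore invertible, and $\mathcal L_W$ controls $\ker P$.

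Put $P'=\Lambda^{-1}P\Lambda^{-1}$. Congruence by $\Lambda$ preserves $\mathcal L_W$. So $P'$ also has a controlled $n$-dimensional kernel, and $P'+(J\otimes I_q)_W\in\mathcal L_W$.

If $J=K$, apply Lemma 3(ii). If $J=-K^{-1}$, then $\{(K^{-1}\otimes I_q)_W\}^{-1}$ is feasible by (A.2), and Lemma 3(i) applies. In both cases, $m$ is an integer or $m>kr-1$. ∎

### Supplement C: Proofs of Theorem 2 and Corollaries 1 and 2

We include a proof of the classical construction for completeness.

**Lemma 4.** *Let $\mathcal H$ be a chordal graph whose cliques have at most $s$ vertices, and let $m>s-1$. There is a positive measure $\mu$ on symmetric arrays $X$, indexed by the vertices and edges of $\mathcal H$ and PSD on each clique, such that*
$$
\det(P)^{-m/2}=\int e^{-\operatorname{tr}(PX)/2}\,\mu(dX)
$$
*for every positive definite $P$ supported on the diagonal and the edges of $\mathcal H$.*

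*Proof.* We use induction on the number of vertices. Choose a vertex $v$ whose neighbors form a clique $F$, of size $l\le s-1$. Let $a=P_{vv}$ and $b=(P_{uv})_{u\in F}$, and let $P'$ be the block of $P$ without $v$. Extend $b$ by zeros where needed. The matrix $P'-bb^T/a$ is supported on $\mathcal H-v$, so
$$
\det(P)^{-m/2}=\int a^{-m/2}e^{b^TX_Fb/(2a)}\,e^{-\operatorname{tr}(P'X)/2}\,\mu'(dX).
$$
Since $m>l$,
$$
a^{-m/2}e^{b^TX_Fb/(2a)}=c_{m,l}\int_{\mathbb R^l}\int_0^\infty e^{-a(\|z\|^2+y)/2-b^TX_F^{1/2}z}\,y^{(m-l)/2-1}\,dy\,dz,
$$
with $c_{m,l}>0$. Extend $X$ by $X_{vv}=\|z\|^2+y$ and $(X_{uv})_{u\in F}=X_F^{1/2}z$. The new clique block is PSD. ∎

*Proof of Theorem 2.* (a) Take an optimal chordal supergraph of $G$. Replace each vertex by a clique of size $q$, and join the cliques of adjacent vertices completely. The result is chordal, with cliques of size at most $q(w+1)$.

Apply Lemma 4 with $P=K^{-1}\otimes I_q+T$. Under the probability measure proportional to $\exp[-\operatorname{tr}\{(K^{-1}\otimes I_q)X\}/2]\,\mu(dX)$, the site blocks of $X$ satisfy (2.1).

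For the lower bounds, call two families of $r$ connected vertex sets a *net of order $r$* if the following hold:

- sets within one family are disjoint and have no edges between them;
- every set of one family meets every set of the other.

Take $J=-K^{-1}$. By Lemma 1, a net in $G$ is a crossing with zero leakage. Theorem 1 then gives
$$
m_*\ge\lfloor q/2\rfloor r-1.\tag{C.1}
$$
An *induced minor* is a graph obtained by deleting vertices and contracting edges. A net in an induced minor of $G$ lifts to a net in $G$ by taking preimages.

(b) A connected planar graph of treewidth at least $9t+5$ can be contracted to the following graph (Fomin, Golovach and Thilikos, 2011; Cygan et al., 2015, Chapter 7). It is the $t\times t$ grid with parallel diagonals added in all cells, and with one corner joined to every boundary vertex.

Delete the row and column through that corner. The remaining odd-numbered rows and columns form a net of order $\lfloor t/2\rfloor$. Apply this to a component of $G$ of treewidth $w$, with $t=\lfloor(w-5)/9\rfloor$. We obtain (C.1) with $r\ge w/18-2$; for $w\le36$ the asserted bound is trivial. The two-sided estimate follows by also using (a) and $m_*\ge q-1$.

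(c) Korhonen (2023) proved that a graph of maximum degree at most $d$ and treewidth at least $C(t^{10}+2^{d^5})$ has the $t\times t$ grid as an induced minor. That grid contains a net of order $\lceil t/2\rceil$, and (C.1) applies. ∎

*Proof of Corollary 1.* Let $M$ be bounded, positive and boundedly invertible, and let $F_n\uparrow V$ be finite. Then $(M_{F_n})^{-1}\to M^{-1}$ entrywise. This holds because $x^T(M_F)^{-1}x$ is the maximum of $2x^Tf-f^TMf$ over $f$ supported in $F$. Write $Q=K^{-1}$.

Suppose $w=\operatorname{tw}(G)<\infty$. Every $m>q(w+1)-1$ is admissible for each $(Q_{F_n})^{-1}$, and hence for the limit $K$.

Conversely, suppose a non-integer $m$ is admissible for $K$. Since $(K_{F_n})^{-1}\to Q$, property (A.2) and Lemma 2(c) make $m$ admissible for $(Q_F)^{-1}$, for every finite $F$. Theorem 2(c) now bounds the treewidth of all finite induced subgraphs of $G$. ∎

*Proof of Corollary 2.* The three graphs have treewidth at most $1$, $L$ and $a^2$, which gives the upper bounds. The lower bound for trees is Proposition 1. For slices, use alternate rows and columns in (C.1).

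For the box, use coordinates $0\le x<\ell$ and $0\le y,z<a$. Put $b=\lceil a/\sqrt\ell\rceil\le a/2$, and let $t$ range over $0\le t<\lfloor a/(2b)\rfloor$.

For each $t$ and each even $z$, the first family contains the slab at height $z$ with $2bt\le y\le2bt+2b-2$ and $x$ arbitrary. There are at least $a^2/(8b)$ slabs.

For each $0\le p<\lfloor\ell/4\rfloor$ and $0\le o<b$, the second family contains the union of
$$
\{(4p,\,2bt+2o,\,z)\}_{t,z},\qquad\{(4p+1,\,2bt+2o,\,2o)\}_t,\qquad\{(4p+2,\,y,\,2o)\}_y .
$$
This set is connected and meets every slab. There are at least $b\ell/8$ such sets.

Within either family, points of different sets differ by at least $2$ in some coordinate. We thus obtain a net of order at least $\min(a^2,a\sqrt\ell)/16$. ∎

### Supplement D: Proofs of Theorems 3 and 4

Throughout, we apply Theorem 1 with $J=K$ and $k=1$.

*Proof of Theorem 3.* Take all weights equal to one. Since $K\ge0$, the Cauchy–Schwarz inequality along a path shows that a lattice-connected set $A$ has resistance $|A|/\kappa$.

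(a) In one slice, take the rows and columns whose index is a multiple of $h$. They form a crossing of order $r=\lceil L/h\rceil$, with $R=L/\kappa$. If $r=1$, there is no leakage. Otherwise,
$$
\delta\le C_1rL\sum_{j\ge1}\sum_{x\in\mathbb Z}(j^2h^2+x^2)^{-\gamma/2}\le C_2L^2h^{-\gamma}.\tag{D.1}
$$
Choosing $h=\lceil C_3L^{3/\gamma}\rceil$ makes $R\delta\le1/64$, and $r\ge cL^{1-3/\gamma}$.

(b) Let $a=\lceil L/h\rceil$. By the proof of Corollary 2, the $D$-dimensional grid of side $a$ has a net of order at least $ca^{D/2}$. Dilate it by $h$, and fill in the lattice segments corresponding to the edges within each set. Different sets of one family are then at distance at least $h$. Thus $R\le L^D/\kappa$ and $\delta\le2CL^{2D}e^{-h/\phi}$. It suffices to take $h=\lceil C_4\log L\rceil$. ∎

*Proof of Theorem 4(a).* Let $e\neq0$ satisfy $K(e)\ne0$. Replace $e$ by the positive integer multiple $je$ that maximizes $j^4|K(je)|$. Then $|K(je)|\le j^{-4}|K(e)|$ for all $j\ge1$.

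On a segment $A=\{x+ie:0\le i<L\}$, use the weights $\{\operatorname{sign}K(e)\}^i$. Since $\sum_i(f_{i+j}-f_i)^2\le j^2\sum_i(f_{i+1}-f_i)^2$,
$$
\mathcal E_A(f)\ge|K(e)|\Big(1-\sum_{j\ge2}j^{-2}\Big)\sum_i(f_{i+1}-f_i)^2 .
$$
The factor in parentheses is positive, so $A$ has resistance $O(L)$.

Do the same with an independent vector $e'$, and take rows and columns in the lattice generated by $e$ and $e'$. Estimate (D.1) holds with $\gamma=4$. Hence $m_*\ge cL^{1/4}-1$ for every $L$. ∎

*Proof of Theorem 4(b) and (c).* We reduce these cases to (a). Put $s=\nu+1$ and
$$
g(\theta)=\sum_{j\in\mathbb Z^2}\|\theta+2\pi j\|^{-2s}.
$$
For a finitely supported real sequence $b$ on $\mathbb Z^2$, let $\mathcal V(b)=\int|\hat b|^2g\in[0,\infty]$, using normalized measure on the torus.

We claim that suitable positive multiples $K_\varepsilon$ of $K(x_0+\varepsilon M\cdot,\,x_0+\varepsilon M\cdot)$ satisfy, on every fixed finite window,
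$$
b^TK_\varepsilon b\to\mathcal V(b),\qquad\liminf b_\varepsilon^TK_\varepsilon b_\varepsilon\ge\mathcal V(b)\quad\text{whenever }b_\varepsilon\to b.\tag{D.2}
$$

In case (b), take any $x_0$ in the open set and any $M$ with orthonormal columns. The rescaled planar spectral density is $(\varepsilon^2/\phi^2+\|\theta\|^2)^{-s}$ for some $\phi>0$. Monotone convergence and Fatou's lemma give (D.2).

In case (c), before a fixed normalization, the quadratic form is
$$
c_\varepsilon^{-1}\Big(\sum_xb_x\Big)^2-\sum_{x,y}b_xb_y\{\|x-y\|^{2\nu}+o(1)\}.
$$
If $\sum b_x\ne0$, this tends to $\infty=\mathcal V(b)$. Otherwise, the second term tends to a fixed positive multiple of $\mathcal V(b)$, by the spectral representation of fractional Brownian motion. The first term is nonnegative, so (D.2) follows.

Let $m$ be admissible for $K$. On a finite window $F$, Lemma 2 makes it admissible for $(I+K_\varepsilon)^{-1}K_\varepsilon$. The quadratic form of this matrix at $z$ is
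$$
\min_{b\in\mathbb R^F}\{b^TK_\varepsilon b+\|z-b\|^2\}.
$$
The minimizers are bounded. By (D.2), the limit as $\varepsilon\downarrow0$ is
$$
\min_{b\in\mathbb R^F}\{\mathcal V(b)+\|z-b\|^2\}=\int|\hat z|^2\frac g{1+g}+\min_{b\in\mathbb R^F}\int(1+g)\Big|\hat b-\frac{\hat z}{1+g}\Big|^2 .
$$

The last term tends to zero as $F\uparrow\mathbb Z^2$. Indeed, let $p=(2-\cos\theta_1-\cos\theta_2)^{\lceil s\rceil}$. The measure $p^2(1+g)\,d\theta$ is finite, so the trigonometric polynomial multiples of $p$ are dense in $L^2\{(1+g)\,d\theta\}$.

Hence $m$ is admissible for the stationary covariance $K_\infty$ with spectral density $h=g/(1+g)$. This density is smooth away from $0$. Near $0$,
$$
1-h=\|\theta\|^{2s}/\{1+\|\theta\|^{2s}u(\theta)\}
$$
with $u$ smooth and positive. So $|\partial^\alpha(1-h)|\le C_\alpha\|\theta\|^{2s-|\alpha|}$ for every multi-index $\alpha$.

Decompose $1-h$ smoothly into dyadic pieces. By integration by parts, the piece at $\|\theta\|\asymp2^{-j}$ contributes $O\{2^{-j(2s+2)}(1+2^{-j}\|x\|)^{-l}\}$ to $K_\infty(x)$, for every $l$. Summing gives $K_\infty(x)=O(\|x\|^{-2s-2})=o(\|x\|^{-4})$.

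Finally, $h$ is nonconstant and invariant under a quarter turn. Thus $K_\infty$ is nonzero at two orthogonal nonzero vectors, and part (a) shows that $m$ is an integer. ∎

### Supplement E: Proof of Theorem 5

We use the triangular graphs of Colin de Verdière (1998). The planar graph $H_n$ has vertices $(i,j)$ with $i,j\ge0$ and $i+j\le n$. For each $i+j<n$, it contains the triangle on $(i,j)$, $(i+1,j)$ and $(i,j+1)$. We show that
$$
H_n\in\mathcal G_\beta\ \Longrightarrow\ 2\beta\in\mathbb Z\ \text{ or }\ 2\beta>n-1.\tag{E.1}
$$

Work with functions satisfying $f_{00}=0$. Let $\mathcal L$ be spanned by the edge forms $(f_u-f_v)^2$, and choose coordinates in which their sum is $I$. By the matrix-tree theorem, the determinant of a weighted sum of edge forms is a constant multiple of $\mathcal T_{H_n}$. If $H_n\in\mathcal G_\beta$, the Bernstein–Hausdorff–Widder theorem therefore makes $I$ feasible with $m=2\beta$.

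Consider the PSD form
$$
P(f)=\sum_{i+j<n}(f_{i+1,j}+f_{i,j+1}-2f_{ij})^2 .
$$
It belongs to $\mathcal L$, by applying $(x+y)^2=2x^2+2y^2-(x-y)^2$ to the increments in each triangle.

A function in its kernel is determined by its values on $i+j=n$. Put $p_{ij}(t)=(1+t)^i(1-t)^j$. The kernel then consists of the functions $f_{ij}=\lambda(p_{ij})$, where $\lambda$ is a linear functional on polynomials of degree at most $n$ with $\lambda(1)=0$. It has dimension $n$, and is parametrized by the arbitrary functional $\lambda'(p)=\lambda(tp)$ on polynomials of degree less than $n$.

On this kernel, $f_{i+1,j}-f_{ij}=\lambda'(p_{ij})$. The symmetric tensors $p_{ij}\otimes p_{ij}$ correspond to
$$
p_{ij}(s)p_{ij}(t)=\{(1+s)(1+t)\}^i\{(1-s)(1-t)\}^j .
$$
The two expressions in braces are algebraically independent. Hence the $n(n+1)/2$ edge forms $\lambda'(p_{ij})^2$, $i+j<n$, are linearly independent. So $\mathcal L$ controls the kernel, and Lemma 3(i) proves (E.1).

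The class $\mathcal G_\beta$ is closed under minors (Scott and Sokal, 2014, Section 7.1). For $2\beta\notin\mathbb Z$, its members therefore have no $H_n$ minor when $n=\lfloor2\beta\rfloor+2$.

The branch sets $\{(2i+j,j),(2i+j+1,j)\}$ exhibit $H_n$ as a minor of the grid of side $t=2n+2$. A graph without this grid minor has treewidth $O(t^{10})$ (Chuzhoy and Tan, 2021). If it is planar, it has treewidth $O(t)$ (Robertson, Seymour and Thomas, 1994). For $1<\beta<3/2$ we have $n=4$, and $H_4$ has $15$ vertices. ∎

## REFERENCES

Atiyah, M. F., Bott, R. and Gårding, L. (1970). Lacunas for hyperbolic differential operators with constant coefficients I. *Acta Math.* **124** 109–189.

Bapat, R. B. (1989). Infinite divisibility of multivariate gamma distributions and M-matrices. *Sankhyā A* **51** 73–78.

Brändén, P. (2012). Solutions to two problems on permanents. *Linear Algebra Appl.* **436** 53–58.

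Bru, M.-F. (1991). Wishart processes. *J. Theoret. Probab.* **4** 725–751.

Chuzhoy, J. and Tan, Z. (2021). Towards tight(er) bounds for the excluded grid theorem. *J. Combin. Theory B* **146** 219–265.

Colin de Verdière, Y. (1998). Multiplicities of eigenvalues and tree-width of graphs. *J. Combin. Theory B* **74** 121–146.

Cygan, M. et al. (2015). *Parameterized Algorithms*. Springer.

Dawid, A. P. and Lauritzen, S. L. (1993). Hyper Markov laws in the statistical analysis of decomposable graphical models. *Ann. Statist.* **21** 1272–1317.

Fomin, F. V., Golovach, P. and Thilikos, D. M. (2011). Contraction obstructions for treewidth. *J. Combin. Theory B* **101** 302–314.

Gelfand, A. E., Schmidt, A. M., Banerjee, S. and Sirmans, C. F. (2004). Nonstationary multivariate process modeling through spatially varying coregionalization. *Test* **13** 263–312.

Gindikin, S. G. (1975). Invariant generalized functions in homogeneous domains. *Funct. Anal. Appl.* **9** 50–52.

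Griffiths, R. C. (1984). Characterization of infinitely divisible multivariate gamma distributions. *J. Multivariate Anal.* **15** 13–20.

Korhonen, T. (2023). Grid induced minor theorem in graphs of small degree. *J. Combin. Theory B* **160** 206–214.

Lan, Z., Reich, B. J., Guinness, J., Bandyopadhyay, D., Ma, L. and Moeller, F. G. (2022). Geostatistical modeling of positive-definite matrices: An application to diffusion tensor imaging. *Biometrics* **78** 548–559.

Letac, G. and Massam, H. (2007). Wishart distributions for decomposable graphs. *Ann. Statist.* **35** 1278–1323.

Robertson, N., Seymour, P. and Thomas, R. (1994). Quickly excluding a planar graph. *J. Combin. Theory B* **62** 323–348.

Royen, T. (2016). A note on the existence of the multivariate gamma distribution. arXiv:1606.04747.

Salazar, D. S. P. (2026). Bounded treewidth and complete monotonicity for Scott–Sokal spanning-tree polynomials. arXiv:2606.26275.

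Scott, A. D. and Sokal, A. D. (2014). Complete monotonicity for inverse powers of some combinatorially defined polynomials. *Acta Math.* **213** 323–392.

Wei, D. (2026). Riesz kernels of hyperbolic polynomials: positivity, admissible exponents and Jordan rigidity. arXiv:2609.31592.

Widder, D. V. (1941). *The Laplace Transform*. Princeton University Press.

Yan, L., Zhang, X., Lan, Z., Bandyopadhyay, D. and Wu, Y. Variable screening and spatial smoothing in Fréchet regression with application to diffusion tensor imaging. Manuscript submitted to *Ann. Appl. Stat.*
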